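# Learning Piecewise Linear Decision Surfaces from Subquadratically Many Examples in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples a polynomial-time algorithm needs in order to predict as well as a decision surface made of $k$ linear pieces. The dimension $d$ is fixed, and each piece is a simplex or, more generally, is convex with a bounded number of sides. The best bound we know from earlier methods is about $k^{d-1}$ for $d\ge3$. We show that $k^{2d/(d+1)}$ examples suffice, up to logarithmic factors, so the exponent is below 2 in every dimension. The algorithm solves a few linear programs. It is not told $k$, and it makes no assumption on the distribution, the margin or the noise. The exponent drops to the optimal value 1 if every line crosses only polylogarithmically many pieces, or if the pieces are bounded and use a fixed set of directions. Assuming local pseudorandom generators with polynomial stretch, no exponent independent of $d$ is possible for nonconvex pieces with many sides.

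## Introduction

The number of linear pieces is a natural measure of the complexity of a decision surface. Gai and Zhang (2010) proposed to let the data determine this number. They sample boundary points and normal directions from the nearest neighbor surface, and merge them into a few linear pieces with a Dirichlet process mixture. Their bound on the test error concerns the pruned nearest neighbor rule, and depends on the number of support points. No bound is given in terms of the number of pieces.

If computation is free, such a bound is routine. In fixed dimension, an exhaustive search over surfaces with $k$ simplicial pieces reaches any constant accuracy from $O(k\log k)$ examples. However, the search is exponential in $k$, and even separating two planar sets by the fewest lines is NP-hard (Megiddo 1988).

The classical polynomial-time methods work with regions. Blumer et al. (1989) cover the data greedily by simple sets that each contain only one class. Bshouty et al. (1998) learn any Boolean function of $k$ halfspaces by labeling the cells of an arrangement, of which there are about $k^d$. A binary space partition of $k$ non-crossing pieces has size $O(k^{d-1})$ for $d\ge3$ (Paterson and Yao 1990), so greedy covering needs about that many examples. A simple surface can indeed bound a complicated region: already in $\mathbb R^3$, a polyhedron with $k$ faces may need $\Omega(k^2)$ convex parts (Chazelle 1984). Recent work concerns other regimes, such as convex polyhedra with a margin (Gottlieb et al. 2018; Patel and Vempala 2026) and a few halfspaces in high dimension (Alman, Patel, and Servedio 2026). This leaves a basic question. Can an efficient learner pay only for the surface, with an exponent that does not grow without bound with the dimension?

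We show that it can, by a method with two steps. First, we use the normal directions of the pieces to write the classifier as a signed sum of $k$ overlapping convex sets, one for each piece. Second, we fit such sums by linear programming, and bound their capacity by geometric discrepancy. The regions are never decomposed.

This has three consequences. For a fixed accuracy, about $k^{2d/(d+1)}$ examples suffice under arbitrary noise, which improves the exponent from $2$ to $3/2$ in $\mathbb R^3$ and from $3$ to $8/5$ in $\mathbb R^4$. The model complexity is chosen from the data, with a guarantee against every surface. And for two broad families of surfaces the error is statistically optimal up to logarithmic factors. We do not reach the exponent 1 for all surfaces, and the classifier we output, although piecewise linear, may have more than $k$ pieces.

The paper proceeds as follows. We first give the signed representation and bound its capacity. Then we present the algorithm and its test error. After that we show why the shape of the pieces must be restricted, and conclude.

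## Signed representation of a surface

Throughout, $d\ge2$ and $b\ge d$ are fixed, and $C$ denotes constants that depend only on them. We put
$$p=\frac{2d}{d+1}<2 .$$
Examples $(x,y)$ are drawn independently from an arbitrary distribution $P$ on $\mathbb R^d\times\{-1,+1\}$. The test error of $f$ is $\mathrm{err}(f)=P(f(x)\ne y)$.

### Piecewise linear surfaces

A *piece* is a $(d-1)$-dimensional intersection of a hyperplane with at most $b$ closed halfspaces, together with a normal direction. It may be unbounded.

A function $f:\mathbb R^d\to\{-1,0,+1\}$ is a *$k$-piece classifier* if there are pieces $T_1,\dots,T_k$, with $k\ge 1$, such that:

1. Any two pieces meet in dimension at most $d-2$.
2. On the union of the pieces $f=0$. Elsewhere $f$ is nonzero and locally constant.
3. Near each relative interior point of $T_j$ that lies in no other piece, $f=+1$ on the side of the normal and $f=-1$ on the other side.

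For example, every solid polyhedron whose boundary is triangulated into $k$ simplices gives a $k$-piece classifier. It may be nonconvex, have holes and have many components.

The *depth* $L$ of the surface is the largest number of pieces that a line crosses transversally. Thus $1\le L\le k$.

### Shadows of pieces

Let $\mathcal R$ be the family of intersections of at most $b+1$ open halfspaces, including $\mathbb R^d$ itself. Signed decompositions are a classical way to compute volumes (Lawrence 1991). We use one to compute labels.

Let $X$ be a finite set. After a small generic translation of the surface, no point of $X$ lies on it, and the points that were off the surface keep their labels. We work with the translated surface.

Let $Z$ be the union of the relative boundaries and the pairwise intersections of the pieces. It lies in finitely many flats of dimension at most $d-2$. Choose a point $o$ outside the hyperplanes of the pieces, and outside the affine hull of each such flat with each $x\in X$.

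For $x\in X$, the segment from $o$ to $x$ then misses $Z$. It crosses the pieces one at a time, transversally, and each at most once. When it crosses $T_j$, the label changes by $2s_j$, where $s_j=+1$ if $o$ is on the negative side of the hyperplane of $T_j$ and $s_j=-1$ otherwise. This sign does not depend on $x$.

The segment crosses $T_j$ exactly when $x$ lies in the *shadow*
$$R_j=\{o+t(z-o):\ z\in\operatorname{relint}T_j,\ t>1\}.$$
Take $o$ as the origin and write $\operatorname{relint}T_j=\{x: a\cdot x=1,\ u_i\cdot x<e_i\text{ for all }i\}$, with at most $b$ inequalities. Then
$$R_j=\{x:\ a\cdot x>1,\ (u_i-e_ia)\cdot x<0\text{ for all }i\},$$
which belongs to $\mathcal R$. Adding the changes of label along the segment, we obtain the following property.

**Property 1** *Let $f$ be a $k$-piece classifier of depth $L$, and let $X$ be finite. There are $R_1,\dots,R_k\in\mathcal R$ and signs $s_0,\dots,s_k$ such that*
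$$F^*=s_0+2\sum_{j=1}^k s_j\mathbf 1_{R_j}\tag{1}$$
*takes only the values $\pm1$ on $X$, and equals $f$ at every point of $X$ where $f\ne0$. Each point of $X$ lies in at most $L$ of the sets $R_j$.*

### Capacity of signed sums

Let $\mathcal F_K$ be the class of finite sums $\sum_R c_R\mathbf 1_R$ with $R\in\mathcal R$ and $\sum_R|c_R|\le K$. The function (1) lies in $\mathcal F_{2k+1}$. Write $\bar F=\max(-1,\min(1,F))$, and let $\bar{\mathcal F}_K$ be the class of these clipped functions.

A class *$\gamma$-shatters* $x_1,\dots,x_m$ if there are numbers $t_i$ such that, for every $\sigma\in\{\pm1\}^m$, some $G$ in the class has $\sigma_i(G(x_i)-t_i)\ge\gamma$ for all $i$. The largest such $m$ is denoted by $\mathrm{fat}_\gamma$.

We use a theorem of Matoušek, Welzl, and Wernisch (1993). Suppose that, for all $t$, any $t$ sets of a family divide the ground set into $O(t^d)$ classes according to membership, where $d>1$. Then any $m$ points have signs $\sigma_i$ such that, for every set $R$ of the family,
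$$\Big|\sum_{i}\sigma_i\mathbf 1_R(x_i)\Big|\le C\,m^{\frac12-\frac1{2d}}\sqrt{\log 2m}.\tag{2}$$
The theorem applies to $\mathcal R$, since $t$ members of $\mathcal R$ are defined by at most $(b+1)t$ hyperplanes. The exponent is governed by the dimension of the space, although a shadow has many more parameters.

Suppose that $\bar{\mathcal F}_K$ $\gamma$-shatters $m$ points, and take the signs of (2). Applying the definition to $\sigma$ and to $-\sigma$ gives $F,F'\in\mathcal F_K$ with $\sigma_i(\bar F(x_i)-\bar F'(x_i))\ge2\gamma$ for all $i$. Clipping is monotone and 1-Lipschitz, so the same inequalities hold without clipping. Summing them gives
$$2\gamma m\le\sum_i\sigma_i\big(F(x_i)-F'(x_i)\big)\le 2K\cdot C\,m^{\frac12-\frac1{2d}}\sqrt{\log 2m}.$$
Hence $m^{1/p}\le C(K/\gamma)\sqrt{\log 2m}$. This implies $\log 2m\le C\log(2K/\gamma)$, and we obtain:

**Property 2** *For $K\ge1$ and $0<\gamma\le1$,*
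$$\mathrm{fat}_\gamma(\bar{\mathcal F}_K)\le C\,(K/\gamma)^{p}\log(2K/\gamma).\tag{3}$$

The exponent $p$ is known to govern the metric entropy of signed sums of single halfspaces (Makovoz 1996; Siegel and Xu 2024). Property 2 shows that shadows, with all their sides, cost no larger exponent.

## Learning the surface

### Learning strategy

We are given $2n$ examples, with $n\ge2$. The first $n$ are used for fitting and the rest for validation. Let $\hat P(R)$ be the fraction of fitting points in $R$.

Open halfspaces cut out $O(n^d)$ different subsets of the fitting points. One halfspace for each subset can be listed in polynomial time from the dual arrangement. Let $\mathcal R_n$ consist of the intersections of at most $b+1$ listed halfspaces. Every member of $\mathcal R$ agrees on the fitting points with a member of $\mathcal R_n$.

For all powers of two $K$ and $\Lambda$ between $1$ and $2n$, we solve the linear program
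$$\begin{aligned}\min_{c}\quad&\frac1{2n}\sum_{i=1}^n\max\big(0,\,1-y_iF(x_i)\big),\qquad F=\sum_{R\in\mathcal R_n}c_R\mathbf 1_R,\\ \text{s.t.}\quad&\sum_R|c_R|\le K,\qquad\sum_R|c_R|\,\hat P(R)\le\Lambda .\end{aligned}\tag{4}$$
The first constraint stands for the number of pieces, and the second for the depth.

Each solution $F$ and each threshold $\theta\in\{j/n:-n\le j<n\}$ give a candidate classifier $h_{F,\theta}$, which predicts $+1$ exactly when $F(x)>\theta$. We output the candidate $h$ with the fewest validation errors.

The running time is $n^{O(db)}$. Neither $k$ nor $L$ is an input.

### The bound of test error

**Theorem 1** *Fix $d\ge2$ and $b\ge d$. Let $P$ be any distribution, and let $f$ be any $k$-piece classifier, of depth $L$. With probability at least $1-1/n$, the output satisfies*
$$\mathrm{err}(h)\le\mathrm{err}(f)+C\sqrt{\frac{\min\{k^{2d/(d+1)},\,kL\}\,\log n}{n}} .\tag{5}$$
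*If $\mathrm{err}(f)=0$, then with probability at least $1-1/n$,*
$$\mathrm{err}(h)\le C\,\frac{k^{2d/(d+1)}\log^3n}{n}.\tag{6}$$

We defer the proof to the appendix. Since $f$ is arbitrary, (5) holds for the surface with the best balance of error and complexity.

For comparison, take $\lfloor k/(d+1)\rfloor$ points with no three on a line. We can label them arbitrarily by enclosing the positive ones in tiny simplices, and the resulting surfaces have depth at most 4. By the standard lower bound in terms of VC dimension (Anthony and Bartlett 1999), every algorithm has worst-case excess error $\Omega(\min\{1,\sqrt{k/n}\})$ against these surfaces. So (5) is optimal up to logarithmic factors for the class of surfaces of polylogarithmic depth.

### Surfaces with few directions

The optimal exponent is also reached at any depth if the pieces use few directions. Axis-parallel polyhedra are an example.

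Fix a finite set $V$ of nonzero vectors. Suppose that all pieces are bounded, and that the hyperplanes and halfspaces defining them have normals in $V$. Fix a vector $v$ orthogonal to no member of $V$.

We replace the segment from $o$ by the ray $\{x+tv:t>0\}$. Far from the origin $f$ is constant. After a small generic translation of the surface, the rays from the points of $X$ miss $Z$. So Property 1 holds with the shadows
$$R_j=\{x:\ x+tv\in\operatorname{relint}T_j\text{ for some }t>0\}.$$
Their facet normals have the form $\pm a$ or $u-\frac{u\cdot v}{a\cdot v}\,a$, with $a,u\in V$. These form a fixed finite set $W$.

Now take $\mathcal R$ to be the family of sets $\{x:w\cdot x<e_w\text{ for all }w\in W\}$, where $e_w=\infty$ is allowed. It cuts out polynomially many subsets of a finite set. Matoušek (1999) proved that polytopes with facet normals in a fixed finite set have combinatorial discrepancy $O(\log^{d+1}2m)$ on any $m$ points. This replaces the right side of (2), and the argument for Property 2 gives
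$$\mathrm{fat}_\gamma(\bar{\mathcal F}_K)\le C_V\,(K/\gamma)\log^{d+1}(2K/\gamma).$$
Using this bound in place of (3) in the appendix, we get:

**Theorem 2** *Fix $d\ge 2$ and $V$. There is a polynomial-time algorithm with the following guarantee. For every distribution, and every $k$-piece classifier $f$ with bounded pieces and normals in $V$, with probability at least $1-1/n$,*
$$\mathrm{err}(h)\le\mathrm{err}(f)+C_V\sqrt{\frac{k\log^{d+1}n}{n}} .$$
*If $\mathrm{err}(f)=0$, the bound improves to $C_V\,k\log^{d+3}n/n$.*

### Differences from decomposition methods

The table gives the exponent of $k$ in the number of examples needed for a fixed accuracy.

| Dimension | 2 | 3 | 4 | 10 | $d\ge3$ |
|---|---|---|---|---|---|
| Space partition and greedy covering | 1 | 2 | 3 | 9 | $d-1$ |
| Theorem 1 | 4/3 | 3/2 | 8/5 | 20/11 | $2d/(d+1)$ |

In the plane, decomposition is already optimal and should be preferred. In every higher dimension the signed representation gives the better bound. The sets used by a covering method must avoid the opposite class, so they are cut wherever other pieces come in the way. A shadow may pass through any number of other pieces, since its excess is cancelled by shadows of the opposite sign.

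## Pieces with many sides

A piece with many sides can be cut into simplices, and Theorem 1 then charges for each simplex. Could it be counted only once? For nonconvex pieces the answer is no, under a standard assumption. The argument is a geometric form of a reduction of Daniely and Vardi (2021), and we use their assumption.

**Assumption (local pseudorandom generators with polynomial stretch).** For every $s>1$ there are an integer $r$ and a predicate $\pi:\{0,1\}^r\to\{\pm1\}$ with the following property. Draw $z$ uniformly from $\{0,1\}^M$, and draw $M^s$ independent random $r$-tuples of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the labels $\pi(z_{i_1},\dots,z_{i_r})$ from independent random labels with advantage above $1/3$.

Put $q_i=(i,i^2)$, and define the polygon
$$Q=\{(\alpha,\beta):\ \beta-2i\alpha+i^2>1/2\ \text{ for all } i \text{ with } z_i=0\}.$$
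At $q_j$ the left side equals $(j-i)^2$. So $q_j\in Q$ exactly when $z_j=1$, and no $q_j$ lies on the boundary of $Q$.

Encode a tuple as the point $(q_{i_1},\dots,q_{i_r})\in\mathbb R^{2r}$. Its label is given by
$$f(x^1,\dots,x^r)=\pi\big(\mathbf 1_Q(x^1),\dots,\mathbf 1_Q(x^r)\big).$$
Each flat part of the decision surface is a product of one edge of $Q$ with $r-1$ copies of $Q$ or its complement. There are at most $k=r2^rM$ such parts, and each is described by at most $k$ hyperplanes.

Suppose that a polynomial-time learner reaches expected error $1/10$ from $k^a$ examples. Take $s=a+2$, train on the first $k^a$ tuples, and predict the label of the next one. The prediction is correct with probability at least $9/10$ for the true labels, and with probability $1/2$ for random labels. This contradicts the assumption, and we have:

**Theorem 3** *Assume local pseudorandom generators with polynomial stretch. For every $a>0$ there is a dimension $d$ with the following property. No polynomial-time learner reaches expected error $1/10$ from $k^a$ examples on all distributions separated by a surface of $k$ flat, possibly nonconvex parts, each described by at most $k$ hyperplanes.*

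The hard family has only $2^M$ members, so $O(k)$ examples suffice for it if computation is free.

## Conclusion

In every fixed dimension, a polynomial-time learner can compete with all surfaces of $k$ simple pieces from subquadratically many examples, without knowing $k$ and under arbitrary noise. The number of examples is nearly linear for surfaces of small depth, and for bounded surfaces with a fixed set of directions. Whether it can be made nearly linear for all surfaces in dimension $d\ge3$ remains open.

## Appendix

### Standard tools

For a class $\mathcal G$, let $\mathrm{Rad}(\mathcal G)=E\sup_{G\in\mathcal G}\frac1n\sum_i\sigma_iG(x_i)$, where the $\sigma_i$ are independent random signs. We use the following facts, each with failure probability $\delta=1/(10n)$.

**(a)** If $\mathcal G$ takes values in $[-1,1]$, then with probability $1-\delta$, every $G\in\mathcal G$ satisfies
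$$E[1-yG(x)]\le\frac1n\sum_i\big(1-y_iG(x_i)\big)+2\,\mathrm{Rad}(\mathcal G)+C\sqrt{\log n/n}.$$
Clipping does not increase the Rademacher average on a fixed sample. See Mohri, Rostamizadeh, and Talwalkar (2018).

**(b)** For such a class and $0<t<1$, the logarithm of the $L_2(\mu)$ covering number at radius $t$ is at most $C\,\mathrm{fat}_{c_0t}(\mathcal G)\log(2/t)$. Here $\mu$ is any probability measure and $c_0$ is an absolute constant (Mendelson and Vershynin 2003). With Dudley's entropy integral this gives
$$\mathrm{Rad}(\mathcal G)\le\frac C{\sqrt n}\int_0^1\sqrt{\mathrm{fat}_{c_0t}(\mathcal G)\log(2/t)}\,dt .$$

**(c)** For such a class, with probability $1-\delta$, every $G\in\mathcal G$ with $y_iG(x_i)=1$ for all $i$ satisfies
$$P(yG(x)\le0)\le C\,\big(1+\mathrm{fat}_{1/32}(\mathcal G)\big)\log^2n/n$$
(Shawe-Taylor et al. 1998).

**(d)** Since $\mathcal R$ has bounded VC dimension, with probability $1-\delta$ every $R\in\mathcal R$ satisfies
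$$P(R)\le2\hat P(R)+C\log n/n,\qquad \hat P(R)\le2P(R)+C\log n/n .$$
These are the relative deviation bounds; see Boucheron, Bousquet, and Lugosi (2005).

### Proof of Theorem 1

Both bounds are trivial, for large $C$, unless $2k+1\le n$ and $k\log n\le n$. So we assume these inequalities.

Let $K$ and $\Lambda$ be the smallest powers of two with $K\ge2k+1$ and $\Lambda\ge2L+1$. Both are at most $2n$, and neither depends on the sample. Let $F$ be the solution of (4) for this pair.

**Training loss.** Apply Property 1 to the fitting points, and replace each shadow by a member of $\mathcal R_n$ that agrees with it there. The resulting function is feasible for (4), because $\sum_j\hat P(R_j)\le L$. Its objective value is at most the fraction of fitting examples on which $f$ errs.

Also $1-y\bar F\le\max(0,1-yF)$. By Hoeffding's inequality, with probability $1-\delta$,
$$\frac1{2n}\sum_i\big(1-y_i\bar F(x_i)\big)\le\mathrm{err}(f)+C\sqrt{\log n/n}.\tag{7}$$

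**The bound $k^p$.** We always have $\bar F\in\bar{\mathcal F}_K$. Insert (3) into (b). The integral converges at zero because $p<2$, and so
$$\mathrm{Rad}(\bar{\mathcal F}_K)\le C\sqrt{k^p\log n/n}.\tag{8}$$

**The bound $kL$.** Let $\mathcal H$ be the class of sums $\sum_Rc_R\mathbf 1_R$ with
$$\sum_R|c_R|\le K,\qquad\sum_R|c_R|P(R)\le2\Lambda+CK\log n/n,$$
where $C$ is the constant of (d). This class does not depend on the sample, and $F\in\mathcal H$ whenever (d) holds.

Fix a sample for which (d) holds. Every member of $\mathcal H$ then has
$$\sum_R|c_R|\hat P(R)\le\Lambda':=4\Lambda+CK\log n/n .$$
Let
$$S=\max_{R\in\mathcal R:\ \hat P(R)>0}\ \frac{\big|\sum_i\sigma_i\mathbf 1_R(x_i)\big|}{\sqrt{n\hat P(R)}} .$$
This is a maximum of polynomially many normalized Rademacher sums, so $E_\sigma S\le C\sqrt{\log n}$. By the Cauchy–Schwarz inequality, every $G\in\mathcal H$ satisfies
$$\sum_i\sigma_iG(x_i)\le S\sum_R|c_R|\sqrt{n\hat P(R)}\le S\sqrt{nK\Lambda'} .$$

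Let $\bar{\mathcal H}$ be the clipped class. On samples for which (d) fails, its Rademacher average is at most 1. Therefore
$$\mathrm{Rad}(\bar{\mathcal H})\le C\sqrt{\frac{kL\log n}n}+C\,\frac{k\log n}n+\delta\le C\sqrt{\frac{kL\log n}n},\tag{9}$$
where the last step uses $k\log n\le n$.

Put $\kappa=\min\{k^p,kL\}$. Apply (a) to $\bar{\mathcal F}_K$ or to $\bar{\mathcal H}$, according to which term is smaller. With (7), (8) and (9) we obtain
$$\tfrac12E[1-y\bar F(x)]\le\mathrm{err}(f)+C\sqrt{\kappa\log n/n}.\tag{10}$$

**Choosing a threshold.** We round as in the $L_1$ regression method of Kalai et al. (2008). Fix an example $(x,y)$.

- If $y=+1$, then $h_{F,\theta}$ errs only when $\theta\ge\bar F(x)$. This holds for at most $n(1-\bar F(x))$ of the $2n$ thresholds.
- If $y=-1$, it errs only when $\theta<\bar F(x)$. This holds for at most $n(1+\bar F(x))+1$ thresholds.

So the average of $\mathrm{err}(h_{F,\theta})$ over $\theta$ is at most the left side of (10) plus $1/(2n)$. Some candidate therefore satisfies (5).

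**Validation.** There are $O(n\log^2n)$ candidates, and they are independent of the validation examples. By Hoeffding's inequality and a union bound, with probability $1-\delta$ all their validation errors are within $C\sqrt{\log n/n}$ of their test errors. Hence $h$ satisfies (5). The total failure probability is at most $4\delta<1/n$.

**The separable case.** If $\mathrm{err}(f)=0$, the optimum of (4) is almost surely zero. Then $y_i\bar F(x_i)=1$ for all $i$. By (c) and (3),
$$\mathrm{err}(h_{F,0})\le C\,k^p\log^3n/n .$$
By the multiplicative Chernoff bound and a union bound, the following holds with probability $1-\delta$: for every candidate, each of the test error and the validation error is at most twice the other plus $C\log n/n$. Thus
$$\mathrm{err}(h)\le4\,\mathrm{err}(h_{F,0})+C\log n/n,$$
which gives (6). Q.E.D.

## References

Alman, J.; Patel, S.; and Servedio, R. A. 2026. Learning functions of halfspaces. arXiv:2603.08700.

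Anthony, M., and Bartlett, P. L. 1999. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1989. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36(4):929–965.

Boucheron, S.; Bousquet, O.; and Lugosi, G. 2005. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9:323–375.

Bshouty, N. H.; Goldman, S. A.; Mathias, H. D.; Suri, S.; and Tamaki, H. 1998. Noise-tolerant distribution-free learning of general geometric concepts. *Journal of the ACM* 45(5):863–890.

Chazelle, B. 1984. Convex partitions of polyhedra: a lower bound and worst-case optimal algorithm. *SIAM Journal on Computing* 13(3):488–507.

Daniely, A., and Vardi, G. 2021. From local pseudorandom generators to hardness of learning. In *Proceedings of the Conference on Learning Theory*.

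Gai, K., and Zhang, C. 2010. Learning discriminative piecewise linear models with boundary points. In *Proceedings of the AAAI Conference on Artificial Intelligence*.

Gottlieb, L.-A.; Kaufman, E.; Kontorovich, A.; and Nivasch, G. 2018. Learning convex polyhedra with margin. arXiv:1805.09719.

Kalai, A. T.; Klivans, A. R.; Mansour, Y.; and Servedio, R. A. 2008. Agnostically learning halfspaces. *SIAM Journal on Computing* 37(6):1777–1805.

Lawrence, J. 1991. Polytope volume computation. *Mathematics of Computation* 57:259–271.

Makovoz, Y. 1996. Random approximants and neural networks. *Journal of Approximation Theory* 85(1):98–109.

Matoušek, J. 1999. On the discrepancy for boxes and polytopes. *Monatshefte für Mathematik* 127:325–336.

Matoušek, J.; Welzl, E.; and Wernisch, L. 1993. Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13(4):455–466.

Megiddo, N. 1988. On the complexity of polyhedral separability. *Discrete & Computational Geometry* 3:325–337.

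Mendelson, S., and Vershynin, R. 2003. Entropy and the combinatorial dimension. *Inventiones Mathematicae* 152:37–55.

Mohri, M.; Rostamizadeh, A.; and Talwalkar, A. 2018. *Foundations of Machine Learning*, 2nd edition. MIT Press.

Patel, S., and Vempala, S. 2026. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

Paterson, M. S., and Yao, F. F. 1990. Efficient binary space partitions for hidden-surface removal and solid modeling. *Discrete & Computational Geometry* 5:485–503.

Shawe-Taylor, J.; Bartlett, P. L.; Williamson, R. C.; and Anthony, M. 1998. Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory* 44(5):1926–1940.

Siegel, J. W., and Xu, J. 2024. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics* 24:481–537.
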